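# Semialgebraic Generalized MDPs: Policy Iteration and Exact Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized Markov decision process (MDP) replaces the maximum and the expectation in the Bellman equations by non-expansions. Its optimal values can then be approximated, but it is not clear how hard it is to decide exactly which of two actions is better. We study this question for models built from expectations and any fixed semialgebraic family of non-expansions with a bounded number of arguments. On a model with $N$ nodes, policy iteration with lookahead shrinks the error by a factor $\varepsilon$ in $O(N\log\log(1/\varepsilon))$ iterations, whatever the rewards and transition probabilities. For rational data, a fixed discount factor and finitely many operators defined over the rationals, we obtain a dichotomy. Exact comparison of optimal values is in P if every operator is piecewise affine. Otherwise it is polynomial-time equivalent to PosSLP, the problem of finding the sign of an arithmetic circuit. For rational models with the discount factor written in binary, and under the average-reward criterion, it lies in $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$. These results assume no convexity, monotonicity or ergodicity. They rest on a theorem stating that the tangents of a semialgebraic operator are accurate except near a bounded number of length scales.

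## 1 INTRODUCTION

An agent that has learned a model of its environment must still work out what the model recommends. In a Markov decision process (MDP) it does so by solving the Bellman equations, which take a maximum over actions and an expectation over next states. Littman and Szepesvári (1996) showed that much of reinforcement-learning theory survives for the equations

$$V^*(x)=\bigotimes\nolimits_a^{x}\Big(R(x,a)+\gamma\bigoplus\nolimits_y^{x,a}V^*(y)\Big),\tag{1}$$

where $\bigotimes$ and $\bigoplus$ are non-expansions. These *generalized MDPs* include games, risk-sensitive criteria and robust control.

Their main theorems concern convergence. For identifying optimal behavior exactly, they report pseudopolynomial bounds under an extra maximization property, and they leave the average-reward criterion to future work. Much more is known for ordinary MDPs and alternating games. At a fixed discount factor, policy iteration is strongly polynomial (Ye, 2011; Hansen et al., 2013). Without discounting, optimal values have short certificates (Condon, 1992).

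The proofs of these facts use the finiteness of the set of deterministic policies. A curved operator offers no such finite set. Its optimal values are usually irrational, and two of them can differ by a doubly exponentially small amount. An algorithm that converges linearly may then need exponentially many steps to separate them.

We show that both theories nevertheless extend to every fixed semialgebraic family of non-expansions of bounded arity. Expectations, maxima and minima may still have any number of arguments. The second and third results below concern rational data and operators defined over the rationals.

1. Policy iteration with lookahead needs a number of iterations that is linear in the size of the model and doubly logarithmic in the accuracy. The bound is global and uniform in the rewards and transition probabilities (Theorem 2).
2. For a fixed discount factor and finitely many operators, exact comparison of optimal values is in P when the operators are piecewise affine. Any other operator makes it equivalent to PosSLP (Theorem 3).
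3. For discount factors written in binary, and for average reward, both answers to the comparison have short certificates that can be checked with a PosSLP oracle (Theorem 4).

Section 2 describes the model and the published tools that we use. Section 3 proves the theorem behind the upper bounds, and Section 4 derives the three results.

## 2 THE GENERALIZED MODEL

Throughout, $\|\cdot\|$ is the maximum norm, $0<\gamma<1$, and $H=1/(1-\gamma)$. For $x\ge1$ we write $\mathrm{LL}(x)=\ln(2+\ln x)$.

### 2.1 SEMIALGEBRAIC OPERATORS

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. A function is semialgebraic if its graph is. We fix a family $\mathcal F=\{f_p\}$ of functions $\mathbb R^d\to\mathbb R$ with two properties:

- The map $(p,q)\mapsto f_p(q)$ is semialgebraic, where $p$ ranges over a semialgebraic parameter set.
- Each $f_p$ is a non-expansion: $|f_p(q)-f_p(q')|\le\|q-q'\|$.

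We say that $\mathcal F$ is *defined over* $\mathbb Q$ if the polynomials can be taken with rational coefficients. Implied constants and polynomials may depend on $\mathcal F$.

Examples are the maximum, the minimum, $\epsilon$-greedy averaging, quadratically regularized maxima, and the value of a matrix game of bounded size. So are mean-semideviation risk measures and worst-case expectations over $\ell_2$ or $\chi^2$ balls, on a bounded number of outcomes. In the last examples, $p$ holds the nominal distribution and the radius or risk weight. A finite union of such families is again such a family.

We write $\partial f(q)$ for the Clarke generalized gradient, the convex hull of the limits of gradients at nearby points. It is nonempty, and its elements satisfy $\|g\|_1\le1$. We use the following standard facts. The first three can be found in van den Dries and Miller (1996).

- **(A1)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic. This includes the graph of $(p,q)\mapsto\partial f_p(q)$. A semialgebraic family of nonempty sets has a semialgebraic selection, defined over $\mathbb Q$ if the family is.
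- **(A2)** In a semialgebraic family of functions of one variable, the domain of each member can be cut at a uniformly bounded number of points so that the member is $C^1$ and monotone on each remaining open interval. A semialgebraic function on $\mathbb R^d$ is $C^3$ on a dense open set with finitely many connected components.
- **(A3)** A semialgebraic function of $t$ that tends to zero as $t\to\infty$ is $O(t^{-\theta})$ for some $\theta>0$.
- **(A4)** If $f$ is Lipschitz and semialgebraic and $q(t)$ is a $C^1$ curve, then for almost every $t$ we have $(f\circ q)'(t)=g\cdot q'(t)$ for all $g\in\partial f(q(t))$ (Davis et al., 2020, Theorem 5.8).

### 2.2 GENERALIZED MDPS AS NETWORKS

A *network* has $N$ nodes. Each node $i$ has one unknown $v_i$ and one equation, of one of three types:

- **Summary:** $v_i=f_i(v_{j_1},\dots,v_{j_d})$, with $f_i\in\mathcal F$.
- **Averaging:** $v_i=r_i+\sum_jP_{ij}v_j$, with $P_i$ a probability vector.
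- **Discount:** $v_i=\gamma v_j$.

We require every cycle of dependencies to contain a discount node. Equation 1 is a network whenever its operators are composed of expectations and members of $\mathcal F$. For instance, a maximum over many actions is a tree of binary maxima, so an MDP gives $N=O(|S||A|)$.

The dynamic-programming operator $T$ performs one sweep. It sets the discount nodes from the old values, and then evaluates the other nodes from the new values in order of dependency. It is a $\gamma$-contraction. Its fixed point $v^*$ is the unique solution of the network. We write $q_i^*$ for the vector of arguments of summary node $i$ at $v^*$.

**Lemma 1** *Let $v$ solve a network. Replace its summary operators by non-expansions that differ from them by at most $\delta$ at $v$. Then the new solution is within $NH\delta$ of $v$.*

*Proof.* Apply one sweep of the new network to $v$. By induction, the $k$th node evaluated changes by at most $k\delta$. So the sweep moves $v$ by at most $N\delta$, and the claim follows by contraction. ∎

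The vector $T0$ does not depend on $\gamma$, and $(1-\gamma)\|v^*\|\le\|T0\|$. Hence $(1-\gamma)v^*$ is a bounded semialgebraic function of $\gamma$, and the *gain*

$$\bar v=\lim_{\gamma\to1}(1-\gamma)v^*$$

exists. It equals the long-run average reward per undiscounted sweep (Neyman, 2003), although we use only the displayed definition.

### 2.3 POLICIES

A *tangent* of $f$ at $q$ is an affine function $x\mapsto f(q)+g\cdot(x-q)$ with $g\in\partial f(q)$. For the maximum, a tangent is a mixture of greedy actions. A *policy* replaces each summary operator by one of its tangents. The *value* of the policy is the solution of the resulting linear network.

The *defect* of a tangent at a point $q^*$ is

$$\delta=f(q)+g\cdot(q^*-q)-f(q^*).$$

It always satisfies $|\delta|\le2\|q-q^*\|$. By Lemma 1, if the tangents of a policy have defects $\delta_i$ at the points $q_i^*$, then its value $v$ satisfies

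$$\|v-v^*\|\le NH\max_i|\delta_i|.\tag{2}$$

### 2.4 EXACT COMPUTATION

In statements about complexity, $\mathcal F$ is defined over $\mathbb Q$. The input, of length $n$, is a network with rational rewards, probabilities and operator parameters, together with nodes $i,j$ and a rational $r$.

- COMPARE also receives a rational $\gamma$, and asks whether $v_i^*-v_j^*\ge r$.
- COMPARE-GAIN asks whether $\bar v_i-\bar v_j\ge r$.

These include comparing two actions. They also include comparing a value with a threshold, because the node $v_j=\gamma v_j$ has value zero.

PosSLP asks whether a circuit over $\{+,-,\times\}$ with inputs $0$ and $1$ computes a positive integer. A computation with polynomially many exact rational operations and comparisons can be simulated in polynomial time with a PosSLP oracle (Allender et al., 2009). One stores a circuit for each numerator and denominator. We therefore count such *operations* at unit cost. A power of two with a polynomial-length exponent costs polynomially many operations, by repeated squaring.

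We need two further published results.

- **(B1) Separation.** Fix bounds on the degrees and on the number of quantifier blocks. If a first-order formula of length $n$ with integer coefficients defines a single real number $x\ne0$, then $2^{-2^{\mathrm{poly}(n)}}\le|x|\le2^{2^{\mathrm{poly}(n)}}$. This follows from quantifier elimination (Basu et al., 2006, Theorem 14.16) and Cauchy's root bound.
- **(B2) Local solving.** Fix a first-order formula $\Phi(y,z)$ over $\mathbb Q$. Given rational $y$ and $0<\eta<1\le M$, one can use $O(\mathrm{LL}(M/\eta))$ operations to decide whether $\Phi(y,\cdot)$ has a solution with $\|z\|\le M$ and, if so, to find a rational point within $\eta$ of one. The algorithm of Renegar (1992) gives a list of bounded length containing such a point, and a fixed quantifier-free test selects it.

In particular, we can evaluate sweeps and policies to very high accuracy. Evaluating each summary node to within $\eta$ gives a sweep to within $N\eta$.

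For a policy, suppose that $v^*$ and the triples $(q,f(q),g)$ describing its tangents have norm at most $M$. Approximate each triple to within $\eta$, and divide the approximate slope $\hat g$ by $\max(1,\|\hat g\|_1)$. This gives an affine non-expansion that differs from the tangent by $O((M+\|x\|)\eta)$ at $x$. The policy's value has norm $O(NHM)$ by (2). By Lemma 1, Gaussian elimination now computes that value to within

$$O(N^2H^2M\eta).\tag{3}$$

## 3 SCALE THEOREM

Consider first $f=\max$. An action that is greedy at distance $\rho$ from $q^*$ has gap at most $2\rho$ at $q^*$, and the size of its defect is that gap. So the defect can be comparable with $\rho$ only when $\rho$ is comparable with one of $d$ particular numbers. The theorem of this section says that every semialgebraic operator behaves in this way.

For a finite nonempty set $\Sigma$ of positive numbers, put

$$w_\Sigma(\rho)=\max_{\sigma\in\Sigma}\min(\rho/\sigma,\ \sigma/\rho).$$

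This is small when $\rho$ is far from $\Sigma$ on a logarithmic scale. It can only increase when $\Sigma$ is enlarged.

**Theorem 1** *There are constants $K\ge d+1$ and $0<\theta\le1$, depending only on $\mathcal F$, with the following property. For every $f\in\mathcal F$, every $q^*\in\mathbb R^d$ and every $(d+1)\times(d+1)$ matrix $L$, there is a nonempty set $\Sigma$ of at most $K$ positive numbers such that, whenever*

1. *$g\in\partial f(q)$;*
2. *$(1,-g)=L^{\top}\xi$ for some $\xi$ with $\|\xi\|\le1$; and*
3. *$\|Ly\|\le\rho$, where $y=(f(q)-f(q^*),\,q-q^*)$ and $\rho>0$,*

*the defect $\delta=(1,-g)\cdot y$ satisfies*

$$|\delta|\le K\rho\,w_\Sigma(\rho)^\theta .$$

When $L$ is the identity, Condition 2 is automatic and Condition 3 says that $\|q-q^*\|\le\rho$. Other matrices let us measure errors in badly scaled or degenerate coordinates, which the average-reward criterion will require. The locations of the exceptional scales depend on $f$, $q^*$ and $L$. The bound on their number, and the decay between them, do not.

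*Proof.* Collect the parameter of $f$, the point $q^*$ and the matrix $L$ into one parameter $\pi$. Let $\omega(\pi,\rho)$ be the supremum of $|\delta|/\rho$ over all $(q,g,\xi)$ that satisfy Conditions 1 and 2 and have $\|Ly\|=\rho$. Set it to zero if there are none. The function $\omega$ is semialgebraic by (A1). Since $\delta=\xi\cdot Ly$, we have $0\le\omega\le d+1$.

*Step 1: the total defect over all scales is bounded.* Where $\omega>0$, use (A1) to select $(q,g,\xi)$ as a semialgebraic function of $(\pi,\rho)$, with $|\delta|/\rho\ge\omega/2$. Put $u=Ly/\rho$, so that $\|u\|=1$.

By (A2), there is a constant $K_0$ such that, for each $\pi$, deleting a set $\Sigma$ of at most $K_0$ points divides $(0,\infty)$ into intervals with these properties:

- The function $\omega(\pi,\cdot)$ is monotone.
- Either it vanishes identically, or it is positive, $q$ is $C^1$, and every coordinate of $u$ is $C^1$ and monotone.

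We may take $\Sigma$ nonempty. On an interval where $\omega$ is positive, differentiate with respect to $\rho$. By (A4), almost everywhere,

$$0=(1,-g)\cdot y'=\xi\cdot(Ly)'=\xi\cdot u+\rho\,\xi\cdot u'.$$

Therefore $\omega\le2|\xi\cdot u|\le2\rho\sum_k|u_k'|$. Each $u_k$ varies by at most $2$ on the interval, so

$$\int_0^\infty\omega(\pi,\rho)\,\frac{d\rho}{\rho}\le C_0:=4(d+1)(K_0+1)\quad\text{for every }\pi.\tag{4}$$

*Step 2: logarithmic decay improves to polynomial decay.* For $t>1$ define

$$\Omega(t)=\sup\{\omega(\pi,\rho):\ \omega(\pi,\cdot)\text{ is monotone on }(\rho/t,\rho t)\}.$$

The supremum is over both $\pi$ and $\rho$. For any pair in this set, $\omega(\pi,\cdot)$ is at least $\omega(\pi,\rho)$ throughout $(\rho/t,\rho)$ or throughout $(\rho,\rho t)$. So (4) gives $\Omega(t)\le C_0/\ln t$.

Monotonicity on an interval is a first-order condition. Hence $\Omega$ is a bounded semialgebraic function of one variable that tends to zero. By (A3), there are $K\ge\max(K_0,d+1)$ and $0<\theta\le1$ with $\Omega(t)\le Kt^{-\theta}$ for all $t>1$.

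*Step 3: conclusion.* If $\rho\notin\Sigma$, take $t=1/w_\Sigma(\rho)$. The interval $(\rho/t,\rho t)$ misses $\Sigma$, so $\omega(\pi,\rho)\le Kw_\Sigma(\rho)^\theta$. If $\rho\in\Sigma$, the same bound holds because $K\ge d+1$.

This proves the theorem when $\|Ly\|=\rho$. The general case follows because $\rho\,w_\Sigma(\rho)^\theta$ is nondecreasing in $\rho$, and because $\delta=0$ when $Ly=0$. ∎

The next lemma converts this estimate into a count of iterations.

**Lemma 2** *Let $|\Sigma|\le k$, $C\ge1$, $0<\beta<1$ and $0<\theta\le1$. Suppose that $\rho_0,\dots,\rho_t\ge\varepsilon>0$ and*

$$\rho_{s+1}\le\rho_s\min\big(\beta,\ Cw_\Sigma(\rho_s)^\theta\big)\qquad(s<t).$$

*Then*

$$t=O\Big(\frac{k+1}{\theta}\Big[\frac{\ln 2C}{1-\beta}+\mathrm{LL}(\rho_0/\varepsilon)\Big]\Big).$$

*Proof.* Add $\rho_0$ to $\Sigma$. Let $x_s$ be the distance from $\ln\rho_s$ to $\ln\Sigma$, so that $x_s\le\ln(\rho_0/\varepsilon)$. Step $s$ lowers $\ln\rho$ by at least $\max(1-\beta,\ \theta x_s-\ln C)$.

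Classify the indices $s<t$ by the point of $\ln\Sigma$ nearest to $\ln\rho_s$, and by the side of that point on which $\ln\rho_s$ lies. There are at most $2(k+1)$ classes, and $x_s$ is monotone within each.

Put $x^\circ=2\ln(2C)/\theta\ge1$. A class has at most $1+x^\circ/(1-\beta)$ indices with $x_s\le x^\circ$. When $x_s>x^\circ$, the step has length at least $\theta x_s/2$. Consecutive such indices in one class therefore have values of $x_s$ that differ by a factor of at least $1+\theta/2$. So the class contains $O(\mathrm{LL}(\rho_0/\varepsilon)/\theta)$ of them. ∎

## 4 APPLICATIONS

We apply Theorem 1 with $L$ equal to the identity in Sections 4.1 and 4.2, and with other matrices in Section 4.3.

### 4.1 POLICY ITERATION

*Policy iteration with lookahead $h$* repeats the following steps, starting from a vector $v_0$.

1. Compute $u_t=T^hv_t$.
2. At each summary node, choose any tangent at that node's arguments in $u_t$.
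3. Let $v_{t+1}$ be the value of this policy.

For MDPs and $h=1$, this is ordinary policy iteration. Winnicki and Srikant (2023) used lookahead to make simultaneous policy iteration converge in Markov games.

**Theorem 2** *Let $\mathcal F$ be a semialgebraic family of non-expansions of arity $d$. There is a constant $C_{\mathcal F}$ such that the following hold for every network over $\mathcal F$, whenever $\|v_0-v^*\|\le E$ and $0<\varepsilon\le E$.*

*(a) If $h=\lceil H\ln(8NH)\rceil$, then $\|u_t-v^*\|<\varepsilon$ for all $t\ge C_{\mathcal F}\,N\,\mathrm{LL}(E/\varepsilon)$.*

*(b) Suppose that the operators are nondecreasing and are all convex or all concave. If $v_0$ is the value of a policy and $h=1$, then $\|u_t-v^*\|<\varepsilon$ for all $t\ge C_{\mathcal F}\,N\,[H\ln(2NH)+\mathrm{LL}(E/\varepsilon)]$.*

*Proof.* Apply Theorem 1 to each pair $(f_i,q_i^*)$ with $L$ the identity. Let $\Sigma$ be the union of the resulting sets, so that $|\Sigma|\le KN$.

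(a) Put $\rho_t=\|u_t-v^*\|$. The largest absolute defect $\delta$ at iteration $t$ satisfies

$$\delta\le\rho_t\min\big(2,\ Kw_\Sigma(\rho_t)^\theta\big).\tag{5}$$

By (2) and the choice of $h$,

$$\rho_{t+1}\le\gamma^hNH\delta\le\delta/8.\tag{6}$$

Lemma 2 applies with $\beta=1/2$ and $C=K$.

(b) We treat convex operators; for concave ones, reverse the order. Tangents are nondecreasing and lie below their operators. So every policy value $v$ satisfies $v\le Tv$, and hence $v\le v^*$.

Let $T'$ be the sweep of the policy chosen at iteration $t$. Its tangents are exact at $u_t$, so $T'v_t=Tv_t\ge v_t$. Since $T'$ is monotone, $Tv_t\le v_{t+1}\le v^*$.

Put $\rho_t=\|v_t-v^*\|$. We have just shown that $\rho_{t+1}\le\gamma\rho_t$. Also $\|u_t-v^*\|\le\rho_t$, so (2) and Theorem 1 give $\rho_{t+1}\le NHK\rho_tw_\Sigma(\rho_t)^\theta$. Lemma 2 applies with $\beta=\gamma$ and $C=NHK$. ∎

No action gap, curvature bound or smallest probability appears in these estimates. They therefore hold uniformly over the estimated models that a model-based learner produces, however close to degenerate those models are.

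### 4.2 EXACT COMPARISON AT A FIXED DISCOUNT

Call $f$ *piecewise affine* if there are finitely many affine functions such that $f$ agrees with one of them at every point.

**Theorem 3** *Let $\mathcal F$ be a semialgebraic family of non-expansions of arity $d$, defined over $\mathbb Q$.*

*(a) With a PosSLP oracle, COMPARE can be solved in time polynomial in $n$ and $H$.*

*(b) Suppose that $\mathcal F$ is finite, and fix a rational $\gamma\in(0,1)$. If every member of $\mathcal F$ is piecewise affine, then COMPARE is in P. Otherwise PosSLP many-one reduces to COMPARE, so the two problems are polynomial-time Turing equivalent.*

*Proof of (a).* The network equations define $v^*$ by a formula of polynomial length. By (B1), we can choose $\sigma=2^{-2^{\mathrm{poly}(n)}}$ and $E=1/\sigma$ so that $\|v^*\|\le E$, and so that $z=v_i^*-v_j^*-r$ is either zero or at least $\sigma$ in absolute value. It suffices to find $v^*$ to within $\varepsilon=\sigma/8$ and to compare the resulting estimate of $z$ with $-\sigma/2$.

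Run the algorithm of Theorem 2(a) from zero, using (B2) with $M=O(NHE)$. By (3), we can take $\eta=\varepsilon/\mathrm{poly}(N,H,E)$ so that (6) becomes

$$\rho_{t+1}\le\delta/8+\varepsilon/2.$$

By induction $\rho_t\le E$, which justifies the choice of $M$. Once $\rho_t<\varepsilon$, it remains so. As long as $\rho_{t+1}\ge\varepsilon$, we have $\rho_{t+1}\le\delta/4$. Now (5) and Lemma 2 bound the number of iterations by $O(N\,\mathrm{LL}(E/\varepsilon))=\mathrm{poly}(n)$. Each iteration takes $\mathrm{poly}(n,H)$ operations. ∎

*Proof of (b).* The piecewise-affine case follows the classical argument of Tseng (1990). Keep only those affine pieces that agree with an operator on an open set. By continuity, they still describe the operator everywhere. They are non-expansions, and they form a finite set definable over $\mathbb Q$, so their coefficients lie in a fixed number field.

Thus $v^*$ solves a nonsingular linear system over that field. By Cramer's rule, $z$ is a ratio of two algebraic integers of the field whose conjugates all have modulus at most $2^{\mathrm{poly}(n)}$. The norm of a nonzero algebraic integer is at least one in absolute value. Hence $z=0$ or $|z|\ge2^{-\mathrm{poly}(n)}$. Value iteration with polynomially many bits decides its sign.

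Now suppose that some $f\in\mathcal F$ is not piecewise affine.

*A curved function.* If the Hessian of $f$ vanished on the dense open set in (A2), then $f$ would be piecewise affine by continuity. So $f$ is $C^3$ with nonzero Hessian near some rational point $q^\circ$. A nonzero quadratic form cannot vanish on an open set, so there is a rational $e\in(0,1)^d$ with $e^\top\nabla^2f(q^\circ)e\ne0$. Put

$$\varphi(t)=f(q^\circ+\gamma te)-c .$$

Choose $I=[-\beta,\beta]$ on which $\varphi$ is $C^3$ and $\varphi''$ does not vanish. Then choose the rational $c$ so that $|\varphi(0)|\le(1-\gamma)\beta$. Since $\varphi$ is $\gamma$-Lipschitz, it maps $I$ into itself.

Using the zero node, a network can form rational constants, take averages, and apply $\varphi$, each with a bounded number of nodes. All the pairs below have entries in $I$.

*Arithmetic on differences.* The operator may be monotone, in which case the network cannot subtract. We therefore let a pair of values $(u,v)$ carry the difference $u-v$. Suppose that $(u,v)$ carries $X$ and $(u',v')$ carries $Y$. Averaging the two pairs, after swapping the second if necessary, gives a pair carrying $(X\pm Y)/2$. For products, form

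$$U=\tfrac12\Big[\varphi\big(\tfrac{u+u'}2\big)+\varphi\big(\tfrac{v+v'}2\big)\Big],\qquad V=\tfrac12\Big[\varphi\big(\tfrac{u+v'}2\big)+\varphi\big(\tfrac{v+u'}2\big)\Big].$$

The mean value theorem for mixed second differences gives

$$U-V=\tfrac18XY\varphi''(\zeta)\tag{7}$$

for some $\zeta$ in the convex hull of $u,v,u',v'$.

Put $C_1=\max(1,\sup_I|\varphi''|)$. Start from a constant pair carrying a positive difference of at most $1/(2C_1)$, and multiply it by itself $k$ times in succession. By (7), the resulting *seed* $(u_0,v_0)$ satisfies

$$0<\alpha:=|u_0-v_0|\le2^{-2^k}.$$

*Simulating a circuit.* Take an instance of PosSLP and replace its output $Z$ by $2Z-1$. This keeps the answer and makes the output nonzero. With a polynomial increase in size, arrange the circuit in layers $0,\dots,m$, with $m\ge1$. Layer $0$ consists of $0$ and $1$, and each later gate computes $(x\pm x')x''$ from three gates of the preceding layer. The constants and earlier results are copied forward by gates of this form.

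Represent the initial $1$ by $(u_0,v_0)$ and the initial $0$ by $(v_0,v_0)$. Implement each gate by an average followed by a product. Define

$$t_0=v_0,\quad t_{\ell+1}=\varphi(t_\ell),\qquad a_0=u_0-v_0,\quad a_{\ell+1}=a_\ell^2\,\varphi''(t_\ell)/16 .$$

By induction, the entries of all pairs in layer $\ell$ are within $\alpha$ of $t_\ell$. For a gate $x$ in that layer, let $\tilde x$ be the difference carried by its pair, divided by $a_\ell$. By (7), each gate computes

$$(\tilde x\pm\tilde x')\,\tilde x''\,(1+\eta),\qquad|\eta|\le C_2\alpha,$$

where $C_2=\sup_I|\varphi'''|/\inf_I|\varphi''|$.

Take $k$ large enough that $C_2\alpha\le1$. Then all $|x|$ and $|\tilde x|$ in layer $\ell$ are at most $B_\ell$, where $B_0=1$ and $B_{\ell+1}=4B_\ell^2$. The largest error $E_\ell=\max|\tilde x-x|$ satisfies

$$E_0=0,\qquad E_{\ell+1}\le4B_\ell E_\ell+2B_\ell^2C_2\alpha .$$

Dividing by $B_{\ell+1}$ and summing gives $E_m\le mC_2\alpha B_m\le mC_2\alpha\,4^{2^m}$. This is less than one for $k=m+O(1)$.

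The simulated output therefore has the correct sign. The sign of $a_m$ is the fixed sign of $\varphi''$ on $I$. So comparing the two entries of the output pair, in the appropriate order, decides the instance. ∎

### 4.3 AVERAGE-REWARD MODELS

**Theorem 4** *Let $\mathcal F$ be a semialgebraic family of non-expansions of arity $d$, defined over $\mathbb Q$. Then COMPARE, with $\gamma$ written in binary, and COMPARE-GAIN both lie in $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$.*

To reach the gain, we will take $1-\gamma$ doubly exponentially small. The factor $H$ in (2) then loses exponentially many bits in each iteration, more than a short certificate can restore. We avoid this loss by weighting errors according to how often a policy uses each transition. The following lemma shows that policy evaluation is well conditioned in these coordinates, whatever the horizon.

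**Lemma 3** *Let $G$ be the substochastic matrix of a finite Markov chain that is killed with probability one. Put $W=(I-G)^{-1}$. Suppose that $e=Ge+\delta$, and let $D=\sum_jW_{jj}|\delta_j|$. Treat killing as a move to an extra state at which $e$ is zero. Then $\|e\|\le D$ and, for every state $i$,*

$$W_{ii}\sum_lG_{il}\,|e_i-e_l|\le2D,$$

*where the sum includes the extra state.*

*Proof.* By the triangle inequality, we may assume that $\delta$ is the $j$th unit vector. Then $e_l=W_{lj}$ is the expected number of visits to $j$ from $l$, and $0\le e_l\le W_{jj}$.

Let $h_l$ be the probability of hitting $i$ from $l$, with $h_i=1$. Put $\psi_l=e_l-e_ih_l$. This is the expected number of visits to $j$ before hitting $i$, so $\psi_l\ge0$. We have

$$e_i-e_l=e_i(1-h_l)-\psi_l,\qquad\sum_lG_{il}(1-h_l)=1/W_{ii}.$$

Since $\sum_lG_{il}(e_i-e_l)=\delta_i\ge0$, it follows that $\sum_lG_{il}\psi_l\le e_i/W_{ii}$. Therefore

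$$\sum_lG_{il}|e_i-e_l|\le2e_i/W_{ii}\le2W_{jj}/W_{ii}.\qquad∎$$

**Proposition 1** *Let $\mathcal F$ be as in Theorem 4. Take a network with rational data in which $\gamma$ is either written in binary or equal to $1-2^{-2^b}$. Let $\tau=2^{-2^a}$, and count $a$ and $b$ in unary as part of the input length $n$. There is a nondeterministic computation, using $\mathrm{poly}(n)$ guessed bits and operations, such that some branch accepts and every accepting branch outputs a vector within $\tau$ of $v^*$.*

*Proof.* We first describe a branch on which all guesses are correct. Step 5 protects against the other branches. By (B1), fix $M=2^{2^{\mathrm{poly}(n)}}$ with $M\ge\|v^*\|+2$.

*Step 1: coordinates.* For a slope $g$ with $\|g\|_1\le1$, define its *rates* by $\kappa_0=1-\|g\|_1$ and $\kappa_k=|g_k|$ for $1\le k\le d$.

At each summary node $i$, choose $g_i^*\in\partial f_i(q_i^*)$ by a fixed semialgebraic selection defined over $\mathbb Q$. Its rates $\kappa_{ik}^*$ are defined by formulas of polynomial length, in which $\gamma$ is specified by repeated squaring if necessary. By (B1), each rate is zero or at least $2^{-2^{\mathrm{poly}(n)}}$.

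Guess signs $s_{ik}\in\{\pm1\}$ with $s_{ik}g_{ik}^*\ge0$. Also guess weights $c_{ik}\le1$, each zero or a power of two, with $c_{ik}/2\le\kappa_{ik}^*\le c_{ik}$. Their exponents have polynomial length. Call a slope $g$ *admissible* at $i$ if

$$s_{ik}g_k\ge0\quad(1\le k\le d),\qquad c_{ik}/2\le\kappa_k\le c_{ik}\quad(0\le k\le d).$$

In particular, $g_i^*$ is admissible. For $y=(y_0,\dots,y_d)$ define

$$(L_iy)_0=c_{i0}\,y_0,\qquad(L_iy)_k=c_{ik}\,(y_0-s_{ik}y_k).$$

For an admissible slope,

$$(1,-g)\cdot y=\kappa_0y_0+\sum_{k\ge1}\kappa_k(y_0-s_{ik}y_k).$$

So Condition 2 of Theorem 1 holds for $L_i$, with $\xi_k=\kappa_k/c_{ik}$, or $\xi_k=0$ if $c_{ik}=0$.

*Step 2: conditioning.* A policy with admissible slopes defines a killed Markov chain on the $2N$ states $(i,\epsilon)$, where $\epsilon=\pm1$:

- A summary node moves to $(j_k,\epsilon s_{ik})$ with probability $\kappa_k$ and is killed with probability $\kappa_0$.
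- An averaging node moves to $(j,\epsilon)$ with probability $P_{ij}$.
- A discount node moves to its argument $(j,\epsilon)$ with probability $\gamma$ and is otherwise killed.

By symmetry, the diagonal entry of $(I-G)^{-1}$ at $(i,\epsilon)$ does not depend on $\epsilon$. Call it $W_i$. Every return passes through a discount node, so $1\le W_i\le H$.

These numbers vary little among admissible policies. By Cramer's rule, $W_i$ is a ratio of two determinants. The denominator is $\det(I-G)$, and the numerator is the same determinant for the chain in which $(i,1)$ is always killed. Expand both by multilinearity in the rows. Each term is a product of one move probability per row, multiplied by $\det(I-G')$ for a deterministic substochastic matrix $G'$. This coefficient is nonnegative, because $\det(I-tG')$ equals one at $t=0$ and does not vanish for $0\le t<1$.

Changing each move probability by a factor of at most two thus changes each determinant by a factor of at most $2^{2N}$. It changes $W_i$ by a factor of at most $2^{4N}$.

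Let $W_i^*$ be the entry for the slopes $g^*$, and guess a power of two $m_i\in[W_i^*,2W_i^*]$. For every admissible policy,

$$2^{-4N-1}\le W_i/m_i\le2^{4N}.\tag{8}$$

For a summary node $i$, define the linear map

$$Z_iv=m_iL_i(v_i,v_{j_1},\dots,v_{j_d}).$$

Its operator norm is at most $4H$.

Let an admissible policy have value $v$ and defects $\delta_i$. Put $\delta_i=0$ at nodes that are not summary nodes, and let $\Delta=\max_im_i|\delta_i|$. The function $e(i,\epsilon)=\epsilon(v_i-v_i^*)$ satisfies the equation of Lemma 3, with source term $\epsilon\delta_i$. By (8), the quantity $D$ in that lemma is at most $2N2^{4N}\Delta$. Using (8) again, together with $c_{ik}\le2\kappa_k$, we obtain

$$\|v-v^*\|\le A\Delta,\qquad\|Z_iv-Z_iv^*\|\le A\Delta,\qquad A:=N2^{8N+4}.\tag{9}$$

The factor $A$ has $O(N)$ bits and does not depend on $\gamma$.

*Step 3: one round.* Choose $\varepsilon=2^{-2^{\mathrm{poly}(n)}}$ so that

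$$(2(d+1)A+1)\,\varepsilon\le(1-\gamma)\tau/8.$$

A round begins with a power of two $\rho\ge\varepsilon$ and rational vectors $\hat z_i$ satisfying

$$\|\hat z_i-Z_iv^*\|\le\rho.\tag{10}$$

Initially we take $\hat z_i=0$ and a power of two $\rho$ between $4HM$ and $2^{2^{\mathrm{poly}(n)}}$.

At each summary node, consider the triples $(q,f_i(q),g)$ of norm at most $M$ for which

$$g\in\partial f_i(q),\qquad g\text{ is admissible},\qquad\|m_iL_i(f_i(q),q)-\hat z_i\|\le\rho .$$

These conditions form a fixed first-order formula with known rational parameters. By (10), the triple $(q_i^*,v_i^*,g_i^*)$ satisfies it. So (B2) approximates some solution.

The exact solutions being approximated form an admissible policy, with value $v$ and weighted defect $\Delta$. By (3), polynomially many operations produce $\hat v$ with $\|\hat v-v\|\le\varepsilon/(4H)$.

At node $i$, the vector $y$ of Theorem 1 satisfies $\|L_iy\|\le2\rho/m_i$. Let $\Sigma_i$ be the set that the theorem gives for $(f_i,q_i^*,L_i)$, and put $\Sigma=\bigcup_im_i\Sigma_i$. This set has at most $KN$ elements and is the same in every round. Theorem 1 and the identity $\delta_i=\xi\cdot L_iy$ give

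$$\Delta\le2\rho\min\big(d+1,\ Kw_\Sigma(2\rho)^\theta\big).\tag{11}$$

If $\rho=\varepsilon$, stop. In this case (9) and (11) give $\|\hat v-v^*\|\le(1-\gamma)\tau/8$.

Otherwise, guess the exponent of the least power of two $\rho'$ with

$$\rho'\ge\max\Big(\varepsilon,\ \frac{\Delta}{8(d+1)}\Big).$$

By (9),

$$\|Z_i\hat v-Z_iv^*\|\le A\Delta+\varepsilon\le(8(d+1)A+1)\rho'.$$

So there are integer vectors $k_i$, with entries of $O(N)$ bits, such that $\hat z_i'=Z_i\hat v+\rho'k_i$ is within $\rho'$ of $Z_iv^*$. Guess them. This restores (10) with $\rho'$ in place of $\rho$.

*Step 4: the number of rounds.* If $\rho'>\varepsilon$, then $\rho'<\Delta/(4(d+1))$. By (11), we then have

$$2\rho'\le2\rho\,\min\big(\tfrac12,\ Kw_\Sigma(2\rho)^\theta\big).$$

Apply Lemma 2 to the successive values of $2\rho$. The radius reaches $\varepsilon$ after $O(N\,\mathrm{LL}(2^{2^{\mathrm{poly}(n)}}))=\mathrm{poly}(n)$ rounds. Each round uses polynomially many guessed bits and operations.

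*Step 5: verification.* A branch rejects if a subroutine fails or if it exceeds the polynomial bounds above. Otherwise it computes $T\hat v$ to within $(1-\gamma)\tau/4$. It accepts and outputs $\hat v$ if the computed vector is within $(1-\gamma)\tau/2$ of $\hat v$.

On every accepting branch, $\|T\hat v-\hat v\|\le(1-\gamma)\tau$, so $\|\hat v-v^*\|\le\tau$ by contraction. On the branch with correct guesses, $\|T\hat v-\hat v\|\le2\|\hat v-v^*\|\le(1-\gamma)\tau/4$, so that branch accepts. ∎

*Proof of Theorem 4.* For COMPARE, take $\sigma$ as in the proof of Theorem 3(a), and apply Proposition 1 with $\tau\le\sigma/8$. Every accepting branch determines the correct answer, and there is at least one such branch. Hence the problem and its complement are both in $\mathrm{NP}^{\mathrm{PosSLP}}$.

For COMPARE-GAIN, put $z=\bar v_i-\bar v_j-r$. Let $z(\lambda)=\lambda(v_i^*-v_j^*)-r$, where the values are taken at $\gamma=1-\lambda$. The relation $z=\lim_{\lambda\to0}z(\lambda)$ defines $z$ by a formula of polynomial length with a bounded number of quantifier blocks. By (B1), $z=0$ or $|z|\ge\sigma$, for some $\sigma=2^{-2^{\mathrm{poly}(n)}}$. The number

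$$\lambda^*=\sup\{\lambda_0\le1:\ |z(\lambda)-z|\le\sigma/4\text{ for all }0<\lambda<\lambda_0\}$$

is positive. It is defined by a formula of the same kind, with $\sigma$ specified by repeated squaring. By (B1) again, $\lambda=2^{-2^b}<\lambda^*$ for a suitable $b=\mathrm{poly}(n)$.

Apply Proposition 1 with $\gamma=1-\lambda$ and $\tau\le\sigma/16$. Every accepting branch obtains $z$ to within $3\sigma/8$. Comparing this estimate with $-\sigma/2$ decides whether $z\ge0$. ∎

## 5 CONCLUSIONS

We have given iteration bounds and exact-complexity results for generalized MDPs over any fixed semialgebraic family of non-expansions of bounded arity.

**Other Results** The proofs of Theorems 1 and 2 use semialgebraicity only through (A1)–(A4). They therefore hold for families definable in any polynomially bounded o-minimal structure on the real field, which allows, for example, irrational powers. Also, fixing the guesses and the outcomes of comparisons in Proposition 1 gives arithmetic circuits of polynomial size that compute $v^*$ to exponentially many bits.

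**Related Work** The strongly polynomial bounds of Ye (2011) and Hansen et al. (2013) have been extended to polyhedral robust models by Asadi et al. (2026) and Zhong and Ye (2026). Theorem 1 takes the place of action elimination when the operators are curved. The view of policy iteration as Newton's method goes back to Pollatschek and Avi-Itzhak (1969) and Puterman and Brumelle (1979). Winnicki and Srikant (2023) prove a linear rate for their lookahead algorithm.

The closest antecedent of Theorem 1 is the result of Bolte et al. (2009) that tame Lipschitz functions are semismooth. It gives superlinear convergence of Newton's method in a neighborhood that depends on the instance. Theorem 1 covers all distances, with constants that are uniform over instances and linear changes of coordinates. The idea of counting exceptional scales is familiar from quantitative differentiation (Cheeger, 2012).

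A recent preprint on discounted robust MDPs (arXiv:2612.22698) proves PosSLP-completeness for discounted and stopping concurrent games. For those games it is stronger than Theorem 3, because it bounds neither the horizon nor the number of actions. Theorem 3 instead classifies all operators in our class. The simulation of circuits by second-order terms of very small signals was used by Tarasov and Vyalyi (2008).

The existence of gains for semialgebraic and definable operators is due to Neyman (2003) and Bolte et al. (2015). For average-reward concurrent games, Asadi and Chatterjee (2026) prove PosSLP-hardness and reduce both answers of the exact problem to the existential theory of the reals. Asadi (2026) approximates the values in polynomial time. Our passage from the gain to a very small discount rate follows Hansen et al. (2011) and Asadi and Chatterjee (2026). The determinant comparison in Proposition 1 is a form of the tree formula of Freidlin and Wentzell (1984). Guessing small probabilities in floating-point form appears in Frederiksen and Miltersen (2013).

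**Future Work** Our constants depend on the operator family, and we do not bound their growth with the arity. General nonlinear operators with many arguments are therefore not covered, nor are operators defined with unrestricted exponentials. Theorem 4 gives certificates but no deterministic way to find them. We leave open whether average-reward comparison is in $\mathrm P^{\mathrm{PosSLP}}$ for every family considered here.

**Conclusion** A semialgebraic non-expansion of bounded arity has only boundedly many scales at which its tangents are poor predictors. This property can replace the finiteness of the policy set in the analysis of policy iteration and in the construction of certificates, including under the average-reward criterion.
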